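# A TWO-SIDED COMPARISON OF MIXED CONSTRAINTS AND MOREAU-YOSIDA PENALTIES IN STATE-CONSTRAINED ELLIPTIC CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two regularizations of a linear quadratic elliptic control problem with pointwise state constraints are compared: mixed control-state constraints with parameter $\varepsilon$, and a Moreau-Yosida penalty with parameter $\delta$. The domain is convex in 2D or 3D, a Slater point exists, and the constraints are inactive on the boundary. For every such problem, the largest mixed-constraint control error over $[\varepsilon/2,\varepsilon]$ is shown to be equivalent, up to terms of order $\varepsilon$, to the Moreau-Yosida control error plus $\varepsilon^{-1}$ times the constraint violation, both taken at $\delta$ proportional to $\varepsilon^2$. For state bounds in $W^{2,\infty}$, the pair of convergence orders, capped at one, lies in the triangle with vertices $(\frac12,\frac14)$, $(1,\frac12)$, $(1,1)$, and every interior point occurs. For such bounds, the two errors can be comparable at $\delta=\varepsilon$ only if the Lagrange multiplier is square integrable. At equal accuracy, the advantage of the penalty in known preconditioned condition number estimates can disappear entirely.

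**Key words.** optimal control of PDEs, state constraints, Lavrentiev regularization, Moreau-Yosida regularization, preconditioned conjugate gradient method

**AMS subject classifications.** 49K20, 49K40, 49M29, 65F08

## 1. Introduction

In [9], Herzog and Sachs applied the preconditioned conjugate gradient method of Schöberl and Zulehner [19] to two regularizations of the problem

$$
\begin{aligned}
&\text{Minimize}\quad J(u)=\tfrac12\|y-y_d\|_{L^2(\Omega)}^2+\tfrac\nu2\|u\|_{L^2(\Omega)}^2\\
&\text{s.t.}\quad -\Delta y+y=u\ \text{ in }\Omega,\qquad \partial_ny=0\ \text{ on }\Gamma,\\
&\text{and}\quad y\in K:=\{z\in L^2(\Omega):y_a\le z\le y_b\}.
\end{aligned}\tag{SC}
$$

The first regularization [15] uses mixed control-state constraints,

$$\text{Minimize}\quad J(u)\quad\text{s.t.}\quad \varepsilon u+y\in K,\tag{MC}$$

and the second [12] uses the Moreau-Yosida penalty,

$$\text{Minimize}\quad J(u)+\frac1{2\delta}\operatorname{dist}_{L^2}(y,K)^2.\tag{MY}$$

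For fixed $\nu$, they estimated the preconditioned condition numbers of the Newton systems by

$$\kappa_{\rm MC}=O(\varepsilon^{-2}),\qquad \kappa_{\rm MY}=O(\delta^{-1}),\tag{1.1}$$

uniformly in the active set. They concluded that the penalty is preferable. This inference rests on a proviso, supported in [9] by a numerical example, that the two regularization errors are of similar size when $\delta=\varepsilon$.

We ask how the two errors are related *on one and the same problem*. Under the assumptions listed below, we prove

$$E_{\rm MC}(\varepsilon)+\varepsilon\ \asymp\ E_{\rm MY}(\delta)+\frac{V(\delta)}{\varepsilon}+\varepsilon,\qquad \delta=\frac{\varepsilon^2}{\nu}.\tag{1.2}$$

Here $E_{\rm MY}$ and $V$ are the control error and the constraint violation of (MY) in $L^2(\Omega)$, and $E_{\rm MC}(\varepsilon)$ is the largest control error of (MC) for parameters in $[\varepsilon/2,\varepsilon]$. For bounds in $H^4(\Omega)$, the error at $\varepsilon$ itself can be used. No source condition and no regularity of the active set are needed.

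The parameters matched by (1.2) are those for which the two estimates in (1.1) have the same order. For these parameters the penalty is at least as accurate, up to a constant factor and a term of order $\varepsilon$. How much it gains depends on the problem. For bounds in $W^{2,\infty}(\Omega)$ we determine the closure of the set of all possible pairs of convergence orders, and we show that the proviso fails whenever the multiplier of (SC) is not in $L^2(\Omega)$. For a regular free boundary carrying a surface multiplier, the penalty gains nothing in order.

Earlier error estimates treat the two methods separately. Upper bounds for (MC), typically of order $\sqrt\varepsilon$, are derived in [5, 6, 14] under additional hypotheses such as control bounds. For (MY), the value function is studied in [10], and dimension dependent upper bounds for the violation and the control error are given in [11]. In [13], (MY) is identified with the virtual control regularization, whose additional variable can be eliminated pointwise. No such elimination is available for (MC). Preconditioners with better parameter dependence than (1.1) are developed in [16–18], and the quotient $\varepsilon^2/\nu$ appears in the Schur complement approximation of [17]. We know of no earlier two-sided comparison of the errors of (MC) and (MY).

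Section 2 collects the optimality systems and two auxiliary estimates. In Section 3 we prove (1.2) and the restrictions on the convergence orders. The examples in Section 4 show that these restrictions are sharp, and Section 5 concludes.

**Assumptions.** The following conditions hold throughout.

1. $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, is a bounded convex domain with boundary $\Gamma$. Moreover, $\nu>0$ and $y_d\in L^2(\Omega)$.
2. $y_a,y_b\in C(\overline\Omega)$, and the state of some control satisfies $y_a<y<y_b$ on $\overline\Omega$.
3. The solution $(\bar y,\bar u)$ of (SC) satisfies $y_a<\bar y<y_b$ on $\Gamma$.

**Notation.** We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the scalar product and norm of $L^2(\Omega)$, and $\|\cdot\|_D$ for the norm of $L^2(D)$. The constants $c,C>0$ may depend on all data, including $\nu$, but not on the parameters $\varepsilon,\delta,\rho$, which are always taken sufficiently small. The relation $f\asymp g$ means $cf\le g\le Cf$.

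We set $L=I-\Delta$ and denote by $S:u\mapsto y$ the solution operator. It is self-adjoint and positive, $S1=1$, and $\|Sf\|_{H^2(\Omega)}\le C\|f\|$ by [8, Theorem 3.2.1.3]. Since $H^2(\Omega)\subset C(\overline\Omega)$, it maps measures into $L^2(\Omega)$ by duality. We abbreviate $H=\nu I+S^2$.

## 2. Optimality Systems and Auxiliary Estimates

Let $(y_\varepsilon,u_\varepsilon)$ solve (MC) and let $(y^\delta,u^\delta)$ solve (MY). With $N_K$ denoting the normal cone in $L^2(\Omega)$, the necessary and sufficient optimality conditions are (compare [3, 9])

$$H\bar u=Sy_d-S\mu,\tag{2.1a}$$

$$Hu_\varepsilon=Sy_d-(S+\varepsilon)\xi_\varepsilon,\qquad \xi_\varepsilon\in N_K(z_\varepsilon),\qquad z_\varepsilon:=(S+\varepsilon)u_\varepsilon,\tag{2.1b}$$

$$Hu^\delta=Sy_d-S\lambda^\delta,\qquad \lambda^\delta\in N_K(y^\delta-\delta\lambda^\delta).\tag{2.1c}$$

Here $\mu=\mu^+-\mu^-$, where $\mu^+$ and $\mu^-$ are finite nonnegative measures supported in $\{\bar y=y_b\}$ and $\{\bar y=y_a\}$, respectively. These are disjoint compact subsets of $\Omega$. The function $y^\delta-\delta\lambda^\delta$ is the projection of $y^\delta$ onto $K$. The quantities in (1.2) are

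$$E_{\rm MC}(\varepsilon)=\sup_{\varepsilon/2\le t\le\varepsilon}\|u_t-\bar u\|,\qquad E_{\rm MY}(\delta)=\|u^\delta-\bar u\|,\qquad V(\delta)=\delta\|\lambda^\delta\|.$$

Subtracting (2.1a) from (2.1c) gives

$$E_{\rm MY}(\delta)\asymp\|S(\lambda^\delta-\mu)\|.\tag{2.2}$$

To measure the concentration of $\mu$, we tile $\mathbb R^d$ by half-open cubes $Q$ of side $\rho$ and retain those with $|\mu|(Q)>0$. Let $Q^*$ be the concentric open cube of side $3\rho$. The cubes $Q^*$ have bounded overlap and lie in a fixed compact subset of $\Omega$. Those belonging to $\mu^+$ stay a fixed distance from those belonging to $\mu^-$. We choose $\zeta_Q\in C_c^\infty(Q^*)$ with $0\le\zeta_Q\le1$, $\zeta_Q=1$ on $Q$ and $|L\zeta_Q|\le C\rho^{-2}$. Finally, we set

$$M(\rho)^2=\rho^{-d}\sum_Q\mu(Q)^2,\qquad \mu_\rho=\phi_\rho*\mu,$$

where $\phi_\rho=\rho^{-d}\phi(\cdot/\rho)$ and $\phi$ is a nonnegative radial mollifier supported in the unit ball. The first lemma identifies $M$ with a $K$-functional in the sense of interpolation theory.

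**LEMMA 2.1.** *We have*

$$\|\mu_\rho\|+\rho^{-2}\|S(\mu_\rho-\mu)\|\le CM(\rho),\tag{2.3}$$

*and every $\lambda\in L^2(\Omega)$ satisfies*

$$M(\rho)\le C\big(\|\lambda\|+\rho^{-2}\|S(\lambda-\mu)\|\big).\tag{2.4}$$

*Proof.* The bound on $\|\mu_\rho\|$ follows from $|\mu_\rho|\le C\rho^{-d}\sum_Q|\mu(Q)|\mathbf 1_{Q^*}$. Mollification reproduces affine functions. Hence the Bramble-Hilbert lemma and the embedding of $H^2$ into $L^\infty$ give, for $f\in L^2(\Omega)$,

$$(S(\mu_\rho-\mu),f)=\langle\mu,\phi_\rho*Sf-Sf\rangle\le C\rho^{2-d/2}\sum_Q|\mu(Q)|\,\|D^2Sf\|_{Q^*}\le C\rho^2M(\rho)\|f\|.$$

For (2.4), take $\varphi=\sum_Q\mu(Q)\zeta_Q$. Then $\|\varphi\|+\rho^2\|L\varphi\|\le C\rho^dM(\rho)$. Since $\mu$ has one sign on each $Q^*$,

$$\rho^dM(\rho)^2\le\langle\mu,\varphi\rangle=(\lambda,\varphi)-(S(\lambda-\mu),L\varphi).\qquad\square$$

The error of (MY) in the objective is

$$G(\delta)=J(\bar u)-J(u^\delta)-\tfrac\delta2\|\lambda^\delta\|^2.$$

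We describe it by standard convex duality, using

$$\sigma(\lambda)=\sup_{z\in K}(\lambda,z-\bar y)=\int_\Omega\lambda_+(y_b-\bar y)+\lambda_-(\bar y-y_a)\,dx\ \ge0.$$

The idea of recovering $G$ from the penalty terms along the path, as in (2.7), is taken from [10, 11].

**LEMMA 2.2.** *We have $G(\delta)=\min_{\lambda\in L^2(\Omega)}\Psi_\delta(\lambda)=\Psi_\delta(\lambda^\delta)$, where*

$$\Psi_\delta(\lambda)=\tfrac12\|H^{-1/2}S(\lambda-\mu)\|^2+\tfrac\delta2\|\lambda\|^2+\sigma(\lambda).\tag{2.5}$$

*Moreover, $G(\delta)\to0$ as $\delta\to0$, and*

$$c\big(E_{\rm MY}(\delta)^2+\delta\|\lambda^\delta\|^2\big)\le G(\delta)\le CE_{\rm MY}(\delta),\tag{2.6}$$

$$G(\delta)\le\tfrac12\sum_{k\ge1}\delta_k\|\lambda^{\delta_k}\|^2,\qquad\delta_k=2^{-k}\delta.\tag{2.7}$$

*If $\mu\notin L^2(\Omega)$, then $\|\lambda^\delta\|\to\infty$.*

*Proof.* By (2.1a), $J(\bar u+e)-J(\bar u)=\frac12(He,e)-(S\mu,e)$. For $y=\bar y+Se$ and any $\lambda$, Young's inequality gives

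$$\tfrac1{2\delta}\operatorname{dist}(y,K)^2\ge(S\lambda,e)-\sigma(\lambda)-\tfrac\delta2\|\lambda\|^2.$$

Adding these relations and minimizing over $e$ yields $G(\delta)\le\Psi_\delta(\lambda)$. By (2.1), equality holds throughout for $\lambda=\lambda^\delta$ and $e=u^\delta-\bar u$. This proves the representation and the first inequality in (2.6). The second follows from $G(\delta)\le J(\bar u)-J(u^\delta)\le\|S\mu\|E_{\rm MY}(\delta)$.

By (2.3), $\|S(\mu_\rho-\mu)\|\le C\rho^{2-d/2}$. Continuity of $\bar y$ and of the bounds gives $\sigma(\mu_\rho)\to0$ as $\rho\to0$. Inserting $\mu_\rho$ into (2.5) therefore shows $G(\delta)\to0$. Now (2.7) follows by summing

$$G(2\delta_k)\le\Psi_{2\delta_k}(\lambda^{\delta_k})=G(\delta_k)+\tfrac{\delta_k}2\|\lambda^{\delta_k}\|^2.$$

Finally, any weak $L^2$ accumulation point $\lambda$ of $\lambda^\delta$ satisfies $S\lambda=S\mu$, and thus $\lambda=\mu$. $\square$

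## 3. Comparison of the Regularization Errors

We first show that the multipliers of the two regularized problems have the same size when $\delta\asymp\varepsilon^2$. We then show that a large multiplier forces a large error in (MC).

### 3.1. Matching the Parameters

**LEMMA 3.1.** *Let $t^2/\nu\le\delta\le4t^2/\nu$. Then*

$$1+\|\xi_t\|\asymp1+\|\lambda^\delta\|\qquad\text{and}\qquad\|u_t-u^\delta\|\le Ct\,(1+\|\lambda^\delta\|).$$

*Proof.* Write $\xi=\xi_t$, $\lambda=\lambda^\delta$ and $\omega=\xi-\lambda$. From (2.1) we obtain

$$u_t-u^\delta=-H^{-1}(S\omega+t\xi),\qquad \nu u_t=S(y_d-y_t-\xi)-t\xi.\tag{3.1}$$

Monotonicity of $N_K$ gives $0\le(\omega,S(u_t-u^\delta)+tu_t+\delta\lambda)$. With $T=H^{-1}+\nu^{-1}I$, inserting (3.1) leads to

$$\|H^{-1/2}S\omega\|^2+\Big(\omega,\frac{t^2}\nu\xi-\delta\lambda\Big)\le\frac t\nu(S\omega,y_d-y_t)-t(S\omega,T\xi).\tag{3.2}$$

Since $K$ is bounded, $\|y_t\|=\|S(S+t)^{-1}z_t\|\le C$. Substituting $\lambda=\xi-\omega$ in (3.2) yields

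$$\|S\omega\|^2+t^2\|\omega\|^2\le Ct(1+\|\xi\|)\big(\|S\omega\|+t\|\omega\|\big).$$

Substituting $\xi=\lambda+\omega$ instead, and using $(S\omega,T\omega)\ge0$, yields the same inequality with $\lambda$ in place of $\xi$. Therefore

$$\|S\omega\|+t\|\omega\|\le Ct\big(1+\min\{\|\xi\|,\|\lambda\|\}\big).$$

Together with (3.1), this proves both claims. $\square$

For $\delta=t^2/\nu$, the second term in (3.2) is exactly $\delta\|\omega\|^2$. This is the reason for the normalization in (1.2).

### 3.2. A Lower Bound for Mixed Constraints

Set $e_t=u_t-\bar u$. By (2.1),

$$(S+t)\xi_t=S\mu-He_t,\qquad z_t=\bar y+t\bar u+(S+t)e_t.\tag{3.3}$$

If $e_t$ were very small, $\xi_t$ would be close to $(S+t)^{-1}S\mu$. The mixed constraint would then be active on most of a layer of width $\sqrt t$ around the places where $\mu$ concentrates. The next proof shows that this is impossible.

**PROPOSITION 3.2.** *Let $\mathcal T=\{\varepsilon/2,\varepsilon\}$ and $\eta=\varepsilon+\sum_{t\in\mathcal T}\|e_t\|$. Then*

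$$\varepsilon M(\sqrt\varepsilon)\le C\eta.$$

*If $y_a,y_b\in H^4(\Omega)$, the same holds with $\mathcal T=\{\varepsilon\}$.*

*Proof.* Put $\rho=\sqrt\varepsilon$, $M=M(\rho)$ and $a_Q=\rho^{2-d/2}|\mu(Q)|$, so that $\sum_Qa_Q^2=\varepsilon^2M^2$. We give the local arguments for $\mu(Q)>0$, the other sign being symmetric. Define

$$Z_Q=\{x\in Q^*:\xi_t(x)\le0\text{ for some }t\in\mathcal T\}.$$

Then $z_t=y_b$ a.e. on $Q^*\setminus Z_Q$ for all $t\in\mathcal T$. Given $\theta\in(0,\frac12)$, we call $Q$ *full* if $|Z_Q|<\theta|Q^*|$.

*Step 1: Cubes that are not full.* Let $\Phi_t$ be the decaying fundamental solution of $I+tL$ in $\mathbb R^d$. It is positive, and $\Phi_t(x)\ge c\rho^{-d}$ for $|x|\le4\rho$ and $t\in\mathcal T$. Outside any fixed neighborhood of the origin, $\Phi_t$ and $\nabla\Phi_t$ are bounded uniformly in $t$.

Fix $\chi\in C_c^\infty(\Omega)$ equal to one near the compact set containing all $Q^*$, and let $\tilde\xi_t=\chi\,(\Phi_t*\mu)\in L^2(\Omega)$. Then $(I+tL)\tilde\xi_t=\mu+r_t$ with $\|r_t\|\le C$. Since $\tilde\xi_t$ has compact support, it follows that $(S+t)\tilde\xi_t=S\mu+Sr_t$. By (3.3),

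$$\|\tilde\xi_t-\xi_t\|=\|(S+t)^{-1}(Sr_t+He_t)\|\le C\eta/\varepsilon.$$

On $Q^*$ we have $\tilde\xi_t\ge c\rho^{-d}\mu(Q)-C$, where the last constant accounts for $\mu^-$. Hence

$$c\rho^{-d}\mu(Q)\le C+\sum_{t\in\mathcal T}|\tilde\xi_t-\xi_t|\quad\text{on }Z_Q.$$

Squaring, integrating over $Z_Q$ and summing gives

$$\sum_{Q\text{ not full}}a_Q^2\le C\eta^2/\theta.\tag{3.4}$$

*Step 2: Reduction to a local estimate.* We shall find numbers $b_Q,c_Q\ge0$, independent of $\theta$, with

$$\sum_Qb_Q^2\le C(\varepsilon M+\eta)^2,\qquad\sum_Qc_Q^2\le C\eta^2,\tag{3.5}$$

and with the following property. For every $\gamma>0$ there is $\theta\in(0,\frac12)$, independent of $\varepsilon$ and $Q$, such that

$$a_Q\le\gamma b_Q+c_Q/\theta\quad\text{for all full }Q.\tag{3.6}$$

Then (3.4)–(3.6) give $\varepsilon M\le C\gamma(\varepsilon M+\eta)+C\eta/\theta$, and a small $\gamma$ completes the proof.

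We use the fact that polynomials $P$ of degree at most three satisfy

$$\|P\|_{Q^*}\le C\|P\|_{Q^*\setminus Z}\quad\text{whenever }|Z|\le\tfrac12|Q^*|.\tag{3.7}$$

It follows by scaling and compactness, because a nonzero polynomial vanishes only on a null set.

*Step 3: Full cubes for $\mathcal T=\{\varepsilon/2,\varepsilon\}$.* The function $v=2\nu\varepsilon^{-1}(z_\varepsilon-z_{\varepsilon/2})$ vanishes on $Q^*\setminus Z_Q$. By (3.3) and $\nu\bar u=S(y_d-\bar y)-S\mu$,

$$v=-S\mu+f_0+\varepsilon^{-1}Sf_1=g_0+\varepsilon^{-1}Sg_1,\tag{3.8}$$

where

$$
\begin{aligned}
f_0&=\nu(2e_\varepsilon-e_{\varepsilon/2}),&f_1&=2\nu(e_\varepsilon-e_{\varepsilon/2})+\varepsilon(y_d-\bar y),\\
g_0&=f_0+S(\mu_\rho-\mu),&g_1&=f_1-\varepsilon\mu_\rho.
\end{aligned}
$$

Set $b_Q=\|g_0\|_{Q^*}+\|D^2Sg_1\|_{Q^*}$ and $c_Q=\|f_0\|_{Q^*}+\|f_1\|_{Q^*}$. Then (3.5) follows from (2.3).

Since $\rho^2=\varepsilon$, the second representation in (3.8) provides an affine function $\pi$ with $\|v-\pi\|_{Q^*}\le Cb_Q$. If $Q$ is full, (3.7) gives $\|\pi\|_{Q^*}\le Cb_Q$, and thus $\|v\|_{Q^*}\le Cb_Q$. We test the first representation with $L\zeta_Q$ and use that $v$ vanishes on $Q^*\setminus Z_Q$:

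$$\mu(Q)\le\langle\mu,\zeta_Q\rangle=(f_0-v,L\zeta_Q)+\varepsilon^{-1}(f_1,\zeta_Q)\le C\rho^{d/2-2}\big(c_Q+\sqrt\theta\,b_Q\big).$$

This implies (3.6).

*Step 4: Full cubes for $\mathcal T=\{\varepsilon\}$ and bounds in $H^4(\Omega)$.* Let $s=y_b-\bar y\ge0$ and $h=Se_\varepsilon+\varepsilon(\bar y-\Delta y_b)$. Then $\|h\|_{H^2(\Omega)}\le C\eta$. By (3.3) and (2.1a),

$$s-\varepsilon\Delta s=\varepsilon e_\varepsilon+h\ \text{ on }Q^*\setminus Z_Q,\qquad\nu\Delta^2s=\mu+f\ \text{ in }\Omega,$$

with a fixed $f\in L^2(\Omega)$. Set

$$b_Q=\min_{\deg P\le3}\|D^2(s-P)\|_{Q^*},\qquad c_Q=\|e_\varepsilon\|_{Q^*}+\|D^2h\|_{Q^*}+\varepsilon\|f\|_{Q^*}.$$

To verify (3.5), write $s=s_1+s_2$ with

$$s_1=y_b-\nu^{-1}S^2(y_d-\bar y-\mu_\rho),\qquad s_2=\nu^{-1}S^2(\mu-\mu_\rho).$$

By (2.3) and interior regularity, the $H^4$ norm of $s_1$ on the union of the $Q^*$ is at most $C(1+M)$, and $\|s_2\|_{H^2(\Omega)}\le C\varepsilon M$. The Bramble-Hilbert lemma gives $b_Q\le C\varepsilon\|D^4s_1\|_{Q^*}+\|D^2s_2\|_{Q^*}$, and (3.5) follows.

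Suppose that (3.6) fails for some $\gamma$ along a sequence of parameters and cubes with $\theta\to0$. Map each $Q$ to the unit cube. Multiply $s$, $h$, $\varepsilon e_\varepsilon$ and $\varepsilon^2f$ by $\rho^{d/2-2}/a_Q$, and divide the image measure of $\mu$ by $\mu(Q)$. On a fixed pair of cubes $Q\subset Q^*$ we obtain $s_n\ge0$ and $\mu_n\ge0$ with

$$s_n-\Delta s_n=e_n+h_n\ \text{ outside }Z_n,\qquad\nu\Delta^2s_n=\mu_n+f_n,\qquad s_n\mu_n=0,\qquad\mu_n(Q)=1.$$

Here $|Z_n|\to0$, and $e_n$, $f_n$ and $h_n-\pi_n$ tend to zero in $L^2(Q^*)$ for suitable affine $\pi_n$. Moreover, $s_n-P_n$ is bounded in $H^2(Q^*)$ for suitable cubic polynomials $P_n$.

By (3.7), the polynomials $P_n-\Delta P_n-\pi_n$ are bounded. Since $\Delta P_n+\pi_n$ is affine, $D^2P_n$ is bounded. Thus $s_n$ is an affine function plus a function bounded in $H^2(Q^*)$, hence in $L^\infty(Q^*)$. The affine part is bounded too, because $s_n\ge0$ on $Q^*$ and $s_n$ has a zero in $\overline Q$. Consequently $P_n$ and $\pi_n$ are bounded.

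Along a subsequence, $\pi_n\to\pi$, and $s_n\to s_\infty$ uniformly and weakly in $H^2(Q^*)$. The functions $s_n-\Delta s_n-e_n-h_n$ are bounded in $L^2$ and vanish outside $Z_n$, so they tend weakly to zero. Hence $s_\infty-\Delta s_\infty=\pi$, and $s_\infty$ is smooth.

The nonnegative measures $\mu_n$ converge to $\nu\Delta^2s_\infty$ as distributions, and therefore locally weakly as measures. Passing to the limit in $s_n\mu_n=0$ gives $s_\infty\Delta^2s_\infty=0$. So $s_\infty$ vanishes on the open set $\{\Delta^2s_\infty\ne0\}$, which must therefore be empty. This contradicts $\mu_n(Q)=1$. $\square$

### 3.3. Equivalence of the Errors

**THEOREM 3.3.** *Under Assumptions 1–3, the equivalence (1.2) holds. If $\mu\notin L^2(\Omega)$, the summand $\varepsilon$ can be omitted on both sides. If $y_a,y_b\in H^4(\Omega)$, then $E_{\rm MC}(\varepsilon)$ can be replaced by $\|u_\varepsilon-\bar u\|$.*

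*Proof.* Let $\delta=\varepsilon^2/\nu$, so that $V(\delta)/\varepsilon=\nu^{-1}\varepsilon\|\lambda^\delta\|$. Lemma 3.1 applies to every $t\in[\varepsilon/2,\varepsilon]$ and gives

$$E_{\rm MC}(\varepsilon)\le E_{\rm MY}(\delta)+C\varepsilon(1+\|\lambda^\delta\|).$$

For the converse, let $\rho=\sqrt\varepsilon$ and let $\eta$ be as in either case of Proposition 3.2. By (3.3), (2.3) and that proposition,

$$\varepsilon\|\xi_\varepsilon\|\le\varepsilon\|\mu_\rho\|+\|S(\mu-\mu_\rho)\|+\|He_\varepsilon\|\le C\eta.$$

Lemma 3.1 now yields $\varepsilon\|\lambda^\delta\|\le C\eta$, and then

$$E_{\rm MY}(\delta)\le\|e_\varepsilon\|+\|u_\varepsilon-u^\delta\|\le C\eta.$$

If $\mu\notin L^2(\Omega)$, then $\varepsilon=o(\varepsilon\|\lambda^\delta\|)$ by Lemma 2.2, so the summands $\varepsilon$ can be absorbed. $\square$

We define the order of an error function $F$, capped at one, by

$$\operatorname{ord}F=\sup\{r\in[0,1]:F(t)=O(t^r)\text{ as }t\to0\}.$$

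Let $r_{\rm MC}=\operatorname{ord}E_{\rm MC}$ and $r_{\rm MY}=\operatorname{ord}E_{\rm MY}$. The supremum in the definition of $E_{\rm MC}$ does not affect its order.

**COROLLARY 3.4.** *We have $r_{\rm MC}=\operatorname{ord}G$ and $\frac12r_{\rm MC}\le r_{\rm MY}\le r_{\rm MC}$.*

*Proof.* By (2.5), $G(\varepsilon^2/\nu)\le CG(\varepsilon^2)$. Thus Theorem 3.3 and (2.6) give

$$E_{\rm MC}(\varepsilon)\le C\big(G(\varepsilon^2)^{1/2}+\varepsilon\big),\tag{3.9}$$

whence $r_{\rm MC}\ge\operatorname{ord}G$. Conversely, if $E_{\rm MC}(\varepsilon)=O(\varepsilon^p)$ with $0<p\le1$, then Theorem 3.3 implies

$$E_{\rm MY}(\delta)^2+\delta\|\lambda^\delta\|^2\le C\delta^p.\tag{3.10}$$

Hence $r_{\rm MY}\ge p/2$, and $G(\delta)=O(\delta^p)$ by (2.7). Finally, $\operatorname{ord}G\ge r_{\rm MY}$ by (2.6). $\square$

At equal parameters, the *control* error of (MC) thus has the order of the *objective* error of (MY).

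### 3.4. Convergence Orders for Regular Bounds

The first part of the next proof adapts a mean value argument from the biharmonic obstacle problem [2, 7]. Closely related regularity results for the multiplier are proved in [4].

**THEOREM 3.5.** *In addition to Assumptions 1–3, let $y_a,y_b\in W^{2,\infty}(\Omega)$. Then $E_{\rm MC}(\varepsilon)=O(\varepsilon^{1/2})$, $E_{\rm MY}(\delta)=O(\delta^{1/4})$, and*

$$\frac12\le r_{\rm MC}\le1,\qquad\frac{r_{\rm MC}}2\le r_{\rm MY}\le\frac{3r_{\rm MC}-1}2.\tag{3.11}$$

*Proof.* Let $\Phi>0$ be the decaying fundamental solution of $L$ in $\mathbb R^d$. It satisfies $\Phi(x)\ge c|x|^{2-d}$ near the origin. Since $L(\nu\bar u+\Phi*\mu)=y_d-\bar y\in L^2(\Omega)$, the function $\nu\bar u+\Phi*\mu$ is locally bounded. For $s=y_b-\bar y$ we have $\Delta s=\bar u-\bar y+\Delta y_b$, and therefore

$$\nu\Delta s\le C-\Phi*\mu^+\quad\text{near }\operatorname{supp}\mu^+.$$

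Let $N$ be the Newton kernel and $k=N-N*\phi$. Then $k\in L^2$ is nonnegative, nonzero and supported in the unit ball. With $k_\rho=\rho^{-d}k(\cdot/\rho)$, we have $\phi_\rho*s-s=\rho^2k_\rho*\Delta s$. At $x\in\operatorname{supp}\mu^+$, where $s(x)=0$, this gives

$$0\le(\phi_\rho*s)(x)\le\rho^2\big(C-c\rho^{2-d}\mu^+(B_\rho(x))\big).$$

The same argument applies to $\mu^-$. It follows that $\sigma(\mu_\rho)\le C\rho^2$ and $|\mu(Q)|\le C\rho^{d-2}$. The latter implies $M(\rho)\le C/\rho$. Inserting $\mu_\rho$ into (2.5) and using (2.3), we arrive at

$$G(\delta)\le C\big(\rho^2+\delta M(\rho)^2\big).\tag{3.12}$$

The choice $\rho=\delta^{1/4}$ yields $G(\delta)\le C\sqrt\delta$. The two error bounds follow from (3.9) and (2.6).

In view of Corollary 3.4, it remains to prove the last inequality in (3.11) when $r_{\rm MC}<1$. Let $0<p<r_{\rm MC}$ and $0<q<r_{\rm MY}$. By (2.2), (2.4) and (3.10),

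$$M(\rho)\le C\big(\delta^{(p-1)/2}+\rho^{-2}\delta^q\big).$$

Choosing $\delta=\rho^{4/(2q+1-p)}$ gives

$$M(\rho)^2\le C\rho^{-m},\qquad m=\frac{4(1-p)}{2q+1-p}.$$

Now (3.12) with $\rho=\delta^{1/(2+m)}$ shows $r_{\rm MC}=\operatorname{ord}G\ge2/(2+m)$, that is, $m\,r_{\rm MC}\ge2(1-r_{\rm MC})$. We let $p\to r_{\rm MC}$ and $q\to r_{\rm MY}$ and divide by $1-r_{\rm MC}$. The result is $2r_{\rm MC}\ge2r_{\rm MY}+1-r_{\rm MC}$, as claimed. $\square$

The triangle (3.11) meets the diagonal only at $(1,1)$. The next result also covers multipliers that miss $L^2(\Omega)$ too narrowly to affect the orders.

**COROLLARY 3.6.** *Under the assumptions of Theorem 3.5, suppose that $\mu\notin L^2(\Omega)$. Then*

$$\liminf_{\varepsilon\to0}\frac{E_{\rm MC}(\varepsilon)}{E_{\rm MY}(\varepsilon)}=0.$$

*Proof.* The denominator is positive by (2.2). Assume that $E_{\rm MY}\le CE_{\rm MC}$ near zero. By Lemma 2.2, $n(\delta):=G(\delta)/\delta\to\infty$. From (2.6) and (3.9) we obtain

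$$\varepsilon\,n(\varepsilon)\le CE_{\rm MY}(\varepsilon)\le C\varepsilon\,n(\varepsilon^2)^{1/2}.$$

Thus $c\,n(\varepsilon^2)\ge(c\,n(\varepsilon))^2$ for some $c>0$. Choose a small $\varepsilon_0$ with $c\,n(\varepsilon_0)\ge2$, and put $\varepsilon_k=\varepsilon_0^{2^k}$. Then

$$c\,n(\varepsilon_k)\ge2^{2^k}=\varepsilon_k^{-\gamma},\qquad\gamma=\log2/|\log\varepsilon_0|>0.$$

Hence $r_{\rm MC}=\operatorname{ord}G<1$. By (3.11), $r_{\rm MY}<r_{\rm MC}$, which contradicts the assumption. $\square$

## 4. Examples

### 4.1. Sharpness of the Triangle

We use self-similar active sets. Their codimension $m$ and the growth exponent $\alpha$ of the slack $y_b-\bar y$ determine both orders.

**THEOREM 4.1.** *Let $\frac12<p<1$ and $\frac p2\le q\le\frac{3p-1}2$. For every $\Omega$ and $\nu$ as in Assumption 1, there are $y_d,y_a,y_b\in W^{2,\infty}(\Omega)$ satisfying Assumptions 2 and 3 such that*

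$$E_{\rm MC}(\varepsilon)\asymp\varepsilon^p\qquad\text{and}\qquad E_{\rm MY}(\delta)\asymp\delta^q.$$

*Proof.* Define

$$m=\frac{4(1-p)}{2q+1-p},\qquad\alpha=\frac{4p}{2q+1-p}.$$

Then $0<m<2$ and $2\le\alpha\le4-m$, and we have $p=\frac\alpha{\alpha+m}$ and $q=\frac{4-m}{2(\alpha+m)}$.

*Step 1: The data.* After a translation, $I_0^d\subset\Omega$ for some compact interval $I_0$. Let $\mathcal C\subset I_0$ be the Cantor set obtained by repeatedly keeping the two outer subintervals of relative length $\beta=2^{-d/(d-m)}<\frac12$. Let $\mu$ be the uniform probability measure on $\Sigma=\mathcal C^d$. Counting cubes gives

$$\mu(B_\rho(x))\le C\rho^{d-m},\qquad|\{\operatorname{dist}(\cdot,\Sigma)<\rho\}|\asymp\rho^m,\qquad M(\rho)\asymp\rho^{-m/2}.\tag{4.1}$$

Choose a nondecreasing $\psi\in C^2([0,\frac12])$ with $\psi(t)=t^\alpha$ for $t\le\frac14$ and $\psi'(\frac12)=0$. On each bounded gap of $\mathcal C$, of length $\ell$, set $s_0(t)=\ell^\alpha\psi(\operatorname{dist}(t,\mathcal C)/\ell)$. Elsewhere set $s_0(t)=\operatorname{dist}(t,\mathcal C)^\alpha$. Then

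$$s(x):=\sum_{i=1}^ds_0(x_i)\asymp\operatorname{dist}(x,\Sigma)^\alpha,$$

and $s\in W^{2,\infty}(\Omega)$ because $\alpha\ge2$. With $\chi\in C_c^\infty(\Omega)$ equal to one near $\Sigma$, we put

$$\bar y=-\nu^{-1}\chi\,(\Phi*\Phi*\mu),\qquad y_d=\bar y+\nu L^2\bar y+\mu,\qquad y_a=\bar y-1,\qquad y_b=\bar y+s.$$

Near the origin, $D^2(\Phi*\Phi)$ is $O(|x|^{-1})$ for $d=3$ and $O(|\log|x||)$ for $d=2$. Since $m<2$, (4.1) implies $\bar y\in W^{2,\infty}(\Omega)$. Also $\nu L^2\bar y+\mu\in C_c^\infty(\Omega)$.

The control $\bar u=L\bar y$ satisfies (2.1a), and the active set is $\Sigma$. Thus $\bar u$ solves (SC) with multiplier $\mu$. Assumption 2 holds with the control $\bar u-\frac12$.

*Step 2: An approximate multiplier.* Given $\delta$, choose $w>0$ such that

$$\tilde\lambda=\delta^{-1}(w^\alpha-s)_+$$

has integral one. By (4.1), $\delta\asymp w^{\alpha+m}$ and $\|\tilde\lambda\|\asymp w^{-m/2}$.

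Let $j$ be the last generation of the Cantor construction whose intervals are all at least $4w$ apart, so that $\beta^j\asymp w$. Enlarge each of the $2^{dj}$ cubes of this generation by $w$ on every side. The enlarged cubes are disjoint and contain the support of $\tilde\lambda$. The restrictions of $\tilde\lambda$ to them are translates of one another and are symmetric about their centers. The same is true of $\mu$.

On each enlarged cube, $\tilde\lambda$ and $\mu$ therefore have the same mass $2^{-dj}$ and the same first moments. The Bramble-Hilbert argument of Lemma 2.1 gives

$$\|S(\tilde\lambda-\mu)\|\le Cw^{2-d/2}2^{-dj/2}\le Cw^{2-m/2}.$$

Next, $\tilde\lambda\in N_K(\tilde z)$ for $\tilde z=\min\{\bar y+w^\alpha,y_b\}=\bar y+w^\alpha-\delta\tilde\lambda$. Let $\omega=\lambda^\delta-\tilde\lambda$. We use the monotonicity of $N_K$, the identity $y^\delta-\bar y=-SH^{-1}S(\lambda^\delta-\mu)$ and $S1=1$ to find

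$$\|H^{-1/2}S\omega\|^2+\delta\|\omega\|^2\le-\big(S\omega,H^{-1}S(\tilde\lambda-\mu)+w^\alpha\big).$$

Consequently,

$$E_{\rm MY}(\delta)+\sqrt\delta\,\|\lambda^\delta-\tilde\lambda\|\le C\big(w^{2-m/2}+w^\alpha\big).\tag{4.2}$$

Since $2\le\alpha\le4-m$, this yields

$$E_{\rm MY}(\delta)\le Cw^{2-m/2},\qquad\|\lambda^\delta\|\le Cw^{-m/2}.\tag{4.3}$$

*Step 3: Lower bounds.* By (2.2), (2.4) and (4.1),

$$c\rho^{-m/2}\le\|\lambda^\delta\|+\rho^{-2}E_{\rm MY}(\delta).$$

Take $\rho=\theta w$ with a small fixed $\theta$. By (4.3), the first term on the right can be absorbed, so $E_{\rm MY}(\delta)\ge cw^{2-m/2}$. For $\rho=w/\theta$ the second term can be absorbed, so $\|\lambda^\delta\|\ge cw^{-m/2}$.

Thus $E_{\rm MY}(\delta)\asymp\delta^q$. For $\delta=\varepsilon^2/\nu$, Theorem 3.3 gives

$$E_{\rm MC}(\varepsilon)\asymp w^{2-m/2}+w^{\alpha/2}\asymp w^{\alpha/2}\asymp\varepsilon^p.\qquad\square$$

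### 4.2. Condition Numbers at Equal Accuracy

The following two examples attain the two extremes in Corollary 3.4.

**EXAMPLE 4.2** (A Lipschitz bound). Use the preceding construction with $m=\alpha=1$, so that $y_b$ is Lipschitz continuous and $\delta\asymp w^2$. Estimate (4.2) remains valid. It gives $E_{\rm MY}(\delta)\le Cw$ and $\delta\|\lambda^\delta\|^2\asymp w$. By (2.6), also $E_{\rm MY}(\delta)\ge cw$. Theorem 3.3 now shows

$$E_{\rm MC}(\varepsilon)\asymp E_{\rm MY}(\varepsilon)\asymp\varepsilon^{1/2}.$$

Here the proviso of [9] holds with a singular multiplier. In particular, $W^{2,\infty}$ cannot be replaced by $W^{1,\infty}$ in Theorem 3.5 or Corollary 3.6.

**EXAMPLE 4.3** (A regular free boundary). Suppose that $\mu=\mu_0+\mu_1$ with $0\le\mu_0\in L^2(\Omega)$, where $\mu_1\ne0$ has a bounded nonnegative density on a compact $C^1$ hypersurface $\Sigma\subset\Omega$. Multipliers of this form arise for active sets with smooth boundary [1]. Suppose also that $y_b-\bar y\le C\operatorname{dist}(\cdot,\Sigma)^3$.

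We insert $\mu_0+\phi_w*\mu_1$ with $w=\delta^{1/4}$ into (2.5) and apply (2.3) to $\mu_1$. This gives $G(\delta)\le C(w^3+\delta/w)\le Cw^3$. By (2.6), the bounds (4.3) hold with $m=1$. Since $M(\rho)\ge c\rho^{-1/2}$, Step 3 above applies and yields

$$E_{\rm MC}(\varepsilon)\asymp E_{\rm MY}(\varepsilon^2/\nu)\asymp\varepsilon^{3/4}.$$

This situation occurs with constant bounds. Let $\overline{B_R(x_0)}\subset\Omega$ and take $\bar y=-(|x-x_0|-R)_+^3$ near this ball. Continue it smoothly as a negative function that is constant near $\Gamma$. Let $y_b=0$ and $y_a=\min\bar y-1$. Take for $\mu_0$ the indicator function of the ball, and for $\mu_1$ the surface measure of its boundary multiplied by $6\nu$. Then $y_d=\bar y+\nu L^2\bar y+\mu$ is bounded, and (2.1a) holds.

Table 4.1 lists the estimates (1.1) when the parameters are chosen to give a control error of order $\tau$.

| Problem | order of (MC) | order of (MY) | $\kappa_{\rm MC}$ | $\kappa_{\rm MY}$ |
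|---|---|---|---|---|
| Guaranteed by Theorem 3.5 | $1/2$ | $1/4$ | $O(\tau^{-4})$ | $O(\tau^{-4})$ |
| Example 4.3 | $3/4$ | $3/8$ | $O(\tau^{-8/3})$ | $O(\tau^{-8/3})$ |
| Theorem 4.1 with $m=1$, $\alpha=2$ | $2/3$ | $1/2$ | $O(\tau^{-3})$ | $O(\tau^{-2})$ |
| Example 4.2 | $1/2$ | $1/2$ | $O(\tau^{-4})$ | $O(\tau^{-2})$ |

TABLE 4.1. *Condition number estimates at equal regularization error.*

**REMARK 4.4.** The computation in [9, Table 4.1] uses a fixed grid and Dirichlet conditions, so our theorems do not cover it. Its data are nevertheless consistent with them. There $\nu=10^{-2}$, and the methods are compared at $\varepsilon=10^{-1},10^{-2},10^{-3}$. These values are centered on the fixed point $\varepsilon=\nu$ of the map $\varepsilon\mapsto\varepsilon^2/\nu$. For the last two, the reported errors give $\nu\|u_\varepsilon-\bar u\|^2\approx2.8\cdot10^{-3}$ and $8.5\cdot10^{-5}$. The reported objective errors of (MY) at $\delta=\varepsilon^2/\nu$ are $8.6\cdot10^{-3}$ and $1.5\cdot10^{-4}$.

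## 5. Concluding Remarks

**Summary and Conclusions.** Under Assumptions 1–3, the mixed constraint with parameter $\varepsilon$ corresponds to the penalty with parameter $\varepsilon^2/\nu$. Up to constant factors and terms of order $\varepsilon$, the error $E_{\rm MC}$ consists of the control error of the penalty method and its scaled constraint violation.

The preference for the penalty expressed in [9] is therefore justified without the proviso of equal errors, in the sense that the penalty is never worse in order. The margin is smaller than (1.1) suggests. For bounds in $W^{2,\infty}$, the ratio $2r_{\rm MY}/r_{\rm MC}$ of the two condition number exponents lies between $1$ and $3-1/r_{\rm MC}$. All of these values occur when $\frac12<r_{\rm MC}<1$, and the regular free boundary of Example 4.3 gives the value $1$.

**Outlook.** Our cost comparison concerns the estimates (1.1), which are uniform in the active set. Actual iteration counts also depend on that set and on the distribution of the eigenvalues. Constraints that are active on $\Gamma$ and the effect of discretization are not treated here. We have also not determined whether the vertex $(\frac12,\frac14)$ and all points of the edge $r_{\rm MC}=1$ are attained, or which part of the triangle remains for constant bounds and smooth $y_d$.
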